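\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\errn}{\mathtt{errn}}
\newcommand{\exc}{\mathtt{excess}}
\newcommand{\nom}{\mathtt{nom}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\mass}{\mathtt{mass}_1}
\newcommand{\mem}{\mathtt{mem}}
\newcommand{\conf}{\mathtt{conf}}

\title{What Does Not Fitting Cost?\\ Sharp Bounds for Long Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accurate classifiers often memorize the labels of examples that look like outliers. Feldman (2020) explained this with an inequality: when the frequencies of subpopulations are unknown, each training point that is seen $\ell$ times and is not fit adds an explicit amount $\tau_\ell$ to the generalization error. Assylbekov and Takhanov (2026) showed that the inequality is false, even up to a constant factor, and left open what survives of it for long-tailed distributions. Feldman had also asked for a version in which the frequencies are a worst-case permutation of a given list.

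We answer both questions, keeping the original coefficients. In Feldman's model with frequency list $\pi$, the inequality holds in expectation up to an additive $O(\|\pi\|_2)$ for every sample size, and this is optimal. A relative form of the bound holds with a logarithmic loss. In the permutation model with $n$ examples, the inequality holds for every list up to a factor $1-\eps$ and an additive term of order $\ln(2+n\eps^3)/(n\eps^2)$. This order is optimal for all $n^{-1/3}\le\eps\le 1/2$. As a consequence, the original bound for points seen once is asymptotically exact for power laws of every exponent, in both models.
\end{abstract}

\section{Introduction}
Deep networks routinely fit their training sets, even when the labels are random \cite{ZBH}. Many of the examples that they fit cannot be predicted from the rest of the data, and removing those examples lowers test accuracy \cite{FZ}. Memorized data can leak, so it matters how much accuracy a learner must give up in order to memorize less.

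The long-tail theory of Feldman \cite{Fel} gives a quantitative answer. A subpopulation that contributes one example to a dataset of size $n$ may have frequency about $1/n$, or it may be negligibly rare. A learner that cannot tell which is the case pays the average frequency whenever it fails to fit such an example. The main theorem of that work \cite[Thm.~2.3]{Fel} states that every algorithm $\A$ satisfies
\begin{equation}\label{eq:orig}
\exc(\A)\ \ge\ \nom(\A):=\sum_{\ell=1}^n\tau_\ell\,\E[\errn_S(\A,\ell)].
\end{equation}
Here $\exc(\A)$ is the expected error of $\A$ minus that of the best algorithm. The quantity $\errn_S(\A,\ell)$ counts the points that occur $\ell$ times in the dataset $S$ and are not fit, and $\tau_\ell$ is the expected frequency of a point given that it occurs $\ell$ times. We call $\nom(\A)$ the \emph{nominal cost} of not fitting.

However, a learner sees the counts of all the points, and the other counts carry information about the frequency of a given one. Assylbekov and Takhanov \cite{AT} used this to disprove \eqref{eq:orig}, and showed that no universal constant factor repairs it. They replace $\tau_\ell$ by a posterior mean that depends on the whole dataset. The resulting formula is exact, but it does not say whether the cost is large. They leave open whether the conclusions of \cite{Fel} hold for the Zipf distribution and other long tails.

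\subsection{Our contribution}
We determine how much a learner can save on the nominal cost by choosing carefully which points not to fit. Our results apply to every algorithm, every distribution of labels and every list of frequencies $\pi=(\pi_1,\dots,\pi_N)$.

\subsubsection{Overview}
In the \emph{normalized model} of \cite{Fel}, each point draws a weight from $\pi$ independently and the weights are then normalized. For this model we prove (Theorem~\ref{thm:norm}) that
\begin{equation}\label{eq:main1}
\exc(\A)\ \ge\ \Big(1-C\|\pi\|_2\ln^2\frac{16}{\nom(\A)}\Big)\nom(\A)\ \ge\ \nom(\A)-C'\|\pi\|_2,
\end{equation}
with absolute constants $C,C'$. For the Zipf list, $\|\pi\|_2=\Theta(1/\ln N)$. The additive form is optimal (Proposition~\ref{prop:normlow}). In particular, \eqref{eq:orig} can fail by an amount that does not vanish as $n$ grows.

\paragraph{Worst-case frequencies:}
In the \emph{permutation model}, the frequencies are the entries of $\pi$ in an unknown order. An analogue of \eqref{eq:orig} for the worst case over orders is proposed as future work in \cite[Sec.~1.1.1]{Fel}. We prove (Theorem~\ref{thm:perm} and Corollary~\ref{cor:worst}) that for $n^{-1/3}\le\eps\le1/2$,
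\begin{equation}\label{eq:main2}
\exc(\A)\ \ge\ (1-\eps)\,\nom(\A)-C\,\frac{\ln(2+n\eps^3)}{n\eps^2}.
\end{equation}
The last term does not depend on $\pi$ or $N$, and its order is optimal throughout this range (Theorem~\ref{thm:permlow}). For fixed $\eps$ it is $O(\ln n/n)$, the weight of logarithmically many examples. For $\eps=0$ the optimal additive term is $\Theta(n^{-1/3})$.

\paragraph{Long tails and memorization:}
Together the two theorems restore the bound for \emph{singletons}, the points seen once, for power laws of every exponent in both models (Corollary~\ref{cor:power}). They also extend to noisy labels and to mixtures. In the permutation model they give a threshold. If the singletons have total mass $\omega(\ln n/n)$, then a learner whose excess error is small compared with that mass must fit almost all of them. This can fail when the mass is any constant multiple of $\ln n/n$.

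\paragraph{Techniques:}
To prove \eqref{eq:main1}, we take two configurations of weights that produce the same count at a point and exchange the weight of that point between them. To prove \eqref{eq:main2}, we show that the counts of the other points hide the frequency of a given point. The cover comes from a whole interval of counts, and the length of this interval determines the dependence on $\eps$.

\subsection{Related work}
The closest works are \cite{Fel} and \cite{AT}. Later lower bounds on the information that a model retains about entire examples \cite{BBFST,FKL} concern a different notion of memorization.

The formula for $\tau_\ell$ goes back to Good \cite{Good}. The total mass of the points with a given count is studied in the analysis of Good--Turing estimators \cite{MS,OS}. In the permutation model, the posterior means given one count and given all counts are known as the separable and the permutation-invariant oracles. Their squared errors are compared in \cite{GR,LH}.

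Han, Niles-Weed, Shen and Wu \cite{HNSW} bound the expected KL divergence between the two oracles by $n^{-2/3}\,\mathrm{polylog}(nN)$ when the sample size is Poisson. They leave fixed sample sizes open. By Cauchy--Schwarz, their result gives a Poisson version of \eqref{eq:main2} with additive term $\min\{n^{-1/3},n^{-2/3}/\eps\}\,\mathrm{polylog}(nN)$. So the exponent in our upper bound at $\eps=0$ is implicit in their work. For fixed $\eps$ we improve $n^{-2/3}$ to $\ln n/n$. This is needed for power laws with exponent $s\ge 3$, where all the singletons together have mass $O(n^{-2/3})$.

Lemma~\ref{lem:hide} adapts the blanket decomposition of Balle, Bell, Gasc\'on and Nissim \cite{BBGN} and the clone argument of Feldman, McMillan and Talwar \cite{FMT}. Both come from privacy amplification by shuffling. Inequality~\eqref{eq:tel} is a binomial form of a standard consequence of Robbins's formula \cite{Rob}.

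\section{Fitting the Training Data on an Unstructured Domain}
We first reduce the problem to one about unlabeled samples. We then prove the two main theorems, extend them to noisy labels and apply them to long tails.

\subsection{Preliminaries}
The letter $C$ denotes an absolute constant that may change between occurrences, and $a_+=\max\{a,0\}$. We write $\varphi_\lambda(\ell)=e^{-\lambda}\lambda^\ell/\ell!$. By Stirling's formula, for $\ell\ge1$,
\begin{equation}\label{eq:stir}
\varphi_\lambda(\ell)=\frac{e^{-I(\ell,\lambda)+O(1/\ell)}}{\sqrt{2\pi\ell}},\qquad
(\sqrt\ell-\sqrt\lambda)^2\le I(\ell,\lambda):=\ell\ln\frac\ell\lambda-\ell+\lambda\le\frac{(\ell-\lambda)^2}{\lambda}.
\end{equation}

\begin{lem}\label{lem:facts}
Let $c$ have mean $\lambda$, and let $H=|\sqrt c-\sqrt\lambda|$.
\begin{enumerate}
\item[(a)] If $c$ is binomial or Poisson, then $\Pr[H\ge y]\le2e^{-y^2}$ for $y\ge0$.
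\item[(b)] If $c$ is binomial, then $\E[c\,e^{H^2/4}]\le5\lambda$.
\item[(c)] If $(c_j)$ is multinomial with parameters $(n,\pi)$ and $\sum_{j\in J}\pi_j\le\frac12$, then
$\Pr[c_j=\ell_j\ \forall j\in J]\le2\prod_{j\in J}\varphi_{n\pi_j}(\ell_j)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is the Chernoff bound with exponent $I$. It implies $\E e^{H^2/2}\le3$.

For (b), use $\E[c\,g(c)]=\lambda\E g(c^*)$, where $c^*$ is obtained from $c$ by forcing the first trial to succeed. As $|\sqrt{c^*}-\sqrt\lambda|\le H+1$, the expectation is at most $\lambda e^{1/2}\E e^{H^2/2}\le5\lambda$.

For (c), let $a=\sum_{j\in J}\pi_j$. A multinomial vector is a vector of independent Poisson variables conditioned on its sum. Hence the ratio of the probability to the product is
\begin{equation}\label{eq:ratio}
\varphi_{n(1-a)}\Big(n-\sum_{j\in J}\ell_j\Big)\Big/\varphi_n(n).
\end{equation}
This is at most $\sqrt e$, by the standard bounds $\max_k\varphi_\mu(k)\le(2e\mu)^{-1/2}$ \cite{BHJ} and $\varphi_n(n)\ge1/(e\sqrt n)$.
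\end{proof}

\subsection{Problem setup}
Let $n,N\ge2$, let $X=[N]$, and let $Y$ be a finite set of at least two labels. The entries of $\pi$ are positive and sum to one. A distribution $D$ on $X$ is generated in one of two ways.
\begin{itemize}
\item \emph{Normalized model.} Weights $p_x$ are drawn independently and uniformly from the entries of $\pi$, and $D(x)=p_x/T$ with $T=\sum_xp_x$.
\item \emph{Permutation model.} $D$ is a uniformly random permutation of $\pi$.
\end{itemize}
A function $f\colon X\to Y$ is drawn from an arbitrary prior $\F$, independently of $D$. The dataset $S$ consists of a sequence $V\sim D^n$ labeled by $f$. Let $c_x$ be the number of occurrences of $x$ in $V$.

An algorithm $\A$ outputs a possibly random $h\colon X\to Y$. It may depend on $\pi$ and $\F$. Its error is $\E\sum_xD(x)\one\{h(x)\ne f(x)\}$, and $\exc(\A)$ is its error minus the least error of any algorithm. We let $\errn_S(\A,\ell)$ be the number of $x$ with $c_x=\ell$ and $h(x)\ne f(x)$, averaged over $h\sim\A(S)$. In both models, as in \cite{Fel},
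\[
\tau_\ell=\E[D(x)\mid c_x=\ell]=\frac{\E[D(x)^{\ell+1}(1-D(x))^{n-\ell}]}{\E[D(x)^\ell(1-D(x))^{n-\ell}]}.
\]

\begin{defn}
A \emph{rule} is a function $u(V,x)\in[0,1]$ that vanishes when $c_x=0$. We think of it as the probability of selecting $x$. Its cost and nominal cost are
\[
\cost(u)=\E\sum_xu(V,x)D(x),\qquad \nom(u)=\E\sum_xu(V,x)\tau_{c_x}.
\]
\end{defn}
Both quantities lie in $[0,1]$. The next lemma restates the posterior decomposition in \cite{AT}.

\begin{lem}\label{lem:reduce}
For observed $x$, let $u_\A(V,x)=\Pr[h(x)\ne f(x)\mid V]$. Then $\nom(u_\A)=\nom(\A)$ and $\exc(\A)\ge\cost(u_\A)$. Conversely, for every $\F$ and every rule $u$, some $\A$ has $u_\A=u$ and $\exc(\A)=\cost(u)$.
\end{lem}
\begin{proof}
The first identity follows by grouping points according to their counts. Given $V$, the pair $(f,h)$ is independent of $D$. So correcting $h$ on the observed points lowers the error by exactly $\cost(u_\A)$. The same independence shows that it is optimal to predict the most likely label given $S$ at each point. For the converse, take this optimal predictor and change its value at $x$ with probability $u(V,x)$.
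\end{proof}

The law of $(D,V)$ is invariant under renaming the points and reordering the sample. Averaging $u$ over these symmetries preserves both costs. In upper bounds we may therefore assume that
\begin{equation}\label{eq:sym}
u(V,x)=\psi_{c_x}\big(\{c_y\}_{y\ne x}\big),
\end{equation}
where each $\psi_\ell$ maps multisets to $[0,1]$ and $\psi_0=0$.

\subsection{The cost of not fitting in the normalized model}
\begin{thm}\label{thm:norm}
In the normalized model, every nonzero rule $u$ satisfies
\[
|\nom(u)-\cost(u)|\le C\|\pi\|_2\,B\ln^2\frac{16}B,\qquad\text{where }B=\nom(u)+\cost(u).
\]
In particular, \eqref{eq:main1} holds for every $\F$ and every algorithm with $\nom(\A)>0$.
\end{thm}
\begin{proof}
Let $\sigma=\|\pi\|_2$. Fix $x$ and write $p=p_x$, $R=T-p$, $c=c_x$ and $\lambda=nD(x)=np/(p+R)$.

Given all weights and $c$, the other counts are multinomial with $n-c$ trials and probabilities $p_y/R$. Given $R$, the other weights are independent of $(p,c)$. By \eqref{eq:sym}, it follows that
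\[
\E[u(V,x)\mid p,R,c]=t(R,c)
\]
for some $t=t(R,c)\in[0,1]$ that does not depend on $p$.

Let $(p',R')$ be a conditionally independent copy of $(p,R)$ given $c$, and let $\lambda'=np'/(p'+R')$. Since $\E c=n/N$, the density $Nc/n$ defines a probability measure $Q$, under which $c\ge1$. Put $y=\lambda/c$ and $y'=\lambda'/c$. As $\E[\lambda'\mid p,R,c]=n\tau_c$, we have
\[
\cost(u)=\E_Q[ty],\qquad\nom(u)=\E_Q[ty'].
\]

\emph{Moments.} Let $d=|R-1|+|R'-1|$, $H=|\sqrt c-\sqrt\lambda|$ and $H'=|\sqrt c-\sqrt{\lambda'}|$. We claim that, in $L^k(Q)$ for $k\ge1$,
\begin{equation}\label{eq:mom}
\|d\|_k\le Ck\sigma,\qquad\|H\|_k=\|H'\|_k\le C\sqrt k.
\end{equation}
The density of $Q$ depends only on $c$, so $(p,R,c)$ and $(p',R',c)$ have the same law under $Q$. Lemma~\ref{lem:facts}(b) gives $\E_Qe^{H^2/4}\le5$, which proves the second bound.

By symmetry, $\E_Qg(T)=N\E[D(x)g(T)]=\E g(T)$ for every $g$. So $T$ has its original law under $Q$. It is a sum of independent terms in $[0,\sigma]$, with mean $1$ and variance at most $\sigma^2$. Bernstein's inequality gives $\|T-1\|_k\le Ck\sigma$. Since $|R-1|\le|T-1|+\sigma$, the first bound follows.

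\emph{Exchanging the weights.} Let $\mathcal E$ be the event $R,R'\in[\frac12,\frac32]$, and let $\tilde\lambda=np'/(p'+R)$. Then
\begin{equation}\label{eq:three}
\nom(u)-\cost(u)=\E_Q\big[t\one_{\mathcal E^c}(y'-y)\big]
+\E_Q\Big[t\one_{\mathcal E}\frac{\lambda'-\tilde\lambda}c\Big]
+\E_Q\Big[t\one_{\mathcal E}\frac{\tilde\lambda-\lambda}c\Big].
\end{equation}
We have $\one_{\mathcal E^c}\le2d$. On $\mathcal E$ we have $|\lambda'-\tilde\lambda|=\lambda'|R-R'|/(p'+R)\le2d\lambda'$. So each of the first two terms is at most $2\E_Q[t(y+y')d]$ in absolute value.

Let $F$ be the integrand of the third term. It changes sign when $p$ and $p'$ are exchanged and $R,R',c$ are kept fixed. The likelihood of $c$ given $(p,R)$ is $\binom ncp^cR^{n-c}(p+R)^{-n}$, and $p,R$ are independent a priori. Hence the exchange multiplies the $Q$-probability of an outcome by
\[
\rho=\left(\frac{(p+R)(p'+R')}{(p'+R)(p+R')}\right)^n.
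\]
Pairing each outcome with its image gives $\E_QF=\E_Q\big[F\frac{1-\rho}{1+\rho}\big]$. Put
\[
a=|\tilde\lambda-\lambda|=\frac{nR|p-p'|}{(p+R)(p'+R)}.
\]
On $\mathcal E$, every $r$ between $R$ and $R'$ is at least $R/3$, so
\[
|\ln\rho|=n\left|\int_{R'}^R\frac{p'-p}{(p+r)(p'+r)}\,dr\right|\le\frac{9da}R\le18da.
\]
Thus $\big|\frac{1-\rho}{1+\rho}\big|=\tanh(|\ln\rho|/2)\le\min\{1,9da\}$. Since $a\le|\lambda-\lambda'|+2d\lambda'$, either $a\le2|\lambda-\lambda'|$ or $a\le4d\lambda'$. In both cases,
\[
a\min\{1,9da\}\le36d(\lambda-\lambda')^2+4d\lambda'\le d(\lambda+\lambda')\big(72(H+H')^2+4\big).
\]
Substituting in \eqref{eq:three}, we obtain
\[
|\nom(u)-\cost(u)|\le C\,\E_Q[t(y+y')W],\qquad W=d\,(1+H+H')^2.
\]

\emph{Conclusion.} As $c\ge1$, we have $y\le(1+H)^2$ and $y'\le(1+H')^2$. By \eqref{eq:mom} and Cauchy--Schwarz, $\|y+y'\|_2\le C$ and $\|W\|_{2k}\le Ck^2\sigma$. H\"older's inequality now gives
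\[
\E_Q[t(y+y')W]\le B^{1-1/k}\big(\E_Q[(y+y')W^k]\big)^{1/k}\le Ck^2\sigma B^{1-1/k}.
\]
Take $k=\ln(16/B)\ge2$, so that $B^{-1/k}\le e$. This proves the first claim.

For \eqref{eq:main1}, apply Lemma~\ref{lem:reduce}. We may assume that $\cost(u_\A)\le\nom(\A)$, and then $\nom(\A)\le B\le2\nom(\A)$. The second inequality in \eqref{eq:main1} holds because $v\ln^2(16/v)$ is bounded on $(0,1]$.
\end{proof}

One heavy entry in the list is enough to show that the dependence on $\|\pi\|_2$ is right.

\begin{prop}\label{prop:normlow}
Fix $0<a\le\frac12$. Let $N=n$ and $\pi=(a,\frac{1-a}{n-1},\dots,\frac{1-a}{n-1})$, so that $\|\pi\|_2\to a$. For large $n$ and every $\F$, some algorithm has $\exc(\A)\le\nom(\A)-\|\pi\|_2/25$ in the normalized model.
\end{prop}
\begin{proof}
The number of points with weight $a$ converges in law to a Poisson variable $K$ of mean $1$. Given that this number is $k$, each other point has frequency $(v_k+o(1))/n$, where $v_k=(1-a)/(1-a+ka)$. The expected number of singletons is then $(w_k+o(1))n$ with $w_k=v_ke^{-v_k}$, and their expected mass tends to $w_kv_k$. By bounded convergence, $n\tau_1\to\theta=\E[w_Kv_K]/\E[w_K]$.

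Let $u$ select all singletons if some count exceeds $\sqrt n$, and nothing otherwise. With probability tending to one, it selects exactly when $k\ge1$. Hence
\[
\nom(u)-\cost(u)\to\E\big[\one\{K\ge1\}w_K(\theta-v_K)\big]=e^{-2}(1-\theta).
\]
Since $\E w_K\le e^{-1}$, the term $K=1$ alone gives $1-\theta\ge w_1a\ge0.3a$. Finally, $0.3e^{-2}>1/25$, and Lemma~\ref{lem:reduce} supplies the algorithm.
\end{proof}

\subsection{The cost of not fitting in the permutation model}
For $\eps\in[0,1]$, put $\bar\eps=\max\{\eps,n^{-1/3}\}$ and
\[
r(n,\eps)=\frac{\ln(2+n\bar\eps^3)}{n\bar\eps^2}.
\]

\begin{thm}\label{thm:perm}
In the permutation model, every rule $u$ and every $\eps\in[0,1]$ satisfy
\[
|\nom(u)-\cost(u)|\le\eps\,\nom(u)+C\,r(n,\eps).
\]
If $u$ selects only singletons and $\eps>0$, then $r(n,\eps)$ can be replaced by $\ln n/(\eps n)$. In particular, $\exc(\A)\ge(1-\eps)\nom(\A)-C\,r(n,\eps)$ for every $\F$ and $\A$.
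\end{thm}

The proof rests on the following lemma about independent variables whose laws share a component.

\begin{lem}\label{lem:hide}
Let $Z_1,\dots,Z_N$ be independent integer-valued variables. Suppose that $\Pr[Z_j=i]\ge\omega_j\nu(i)$ for all $i,j$, where $\nu$ is a probability distribution and the $\omega_j\ge0$ are not all zero. Let $\psi$ map multisets to $[0,1]$, and let $t_j=\E\psi(\{Z_k\}_{k\ne j})$. If real numbers $a_j$ have mean $-g<0$ and variance $v$ under weights proportional to $\omega_j$, then
\[
\sum_j\omega_jt_ja_j\le\frac v{4g}.
\]
\end{lem}
\begin{proof}
Take independent Bernoulli variables $\xi_j$ with means $\omega_j$. Draw $Z_j$ from $\nu$ if $\xi_j=1$, and from the remaining part of its law otherwise. Given $\xi$, the multiset $\{Z_k\}_{k\ne j}$ has the same law for all $j$ with $\xi_j=1$. Let $\bar\psi(\xi)\in[0,1]$ be the mean of $\psi$ under this law, with $\bar\psi(0)=0$. Since $\xi_j$ is independent of $\{Z_k\}_{k\ne j}$, we have $\omega_jt_j=\E[\xi_j\bar\psi(\xi)]$. Therefore
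\[
\sum_j\omega_jt_ja_j\le\E\Big(\sum_j\xi_ja_j\Big)_+.
\]
A convex $\phi$ satisfies $\phi(k)\ge\phi(0)+k(\phi(1)-\phi(0))$ for all integers $k\ge0$. So the right side does not decrease if we replace the $\xi_j$, one at a time, by independent Poisson variables with the same means.

Condition on the total of these Poisson variables being $k\ge1$. The sum then consists of $k$ independent terms with mean $-g$ and variance $v$. Apply $(z-kg)_+\le z^2/(4kg)$ to the centered sum $z$. The conditional expectation is at most $kv/(4kg)=v/(4g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
Both costs lie in $[0,1]$, so we may assume that $n$ exceeds a large absolute constant. For the same reason, the first claim for $\eps<n^{-1/3}$ follows from the case $\eps=n^{-1/3}$. Let $\eps>0$.

By \eqref{eq:sym} we may take $D=\pi$. Write
\[
\lambda_j=n\pi_j,\quad q_j(\ell)=\Pr[c_j=\ell],\quad\mu_\ell=\sum_jq_j(\ell),\quad t_j(\ell)=\E[u(V,j)\mid c_j=\ell].
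\]
Then $n\tau_\ell=\sum_kq_k(\ell)\lambda_k/\mu_\ell$. Fix a sign $\varsigma=\pm1$. We must bound
\begin{gather*}
n\big(\varsigma(\nom(u)-\cost(u))-\eps\,\nom(u)\big)=\sum_{\ell=1}^n\Delta_\ell,\\
\Delta_\ell=\frac1{\mu_\ell}\sum_{j,k}q_j(\ell)q_k(\ell)t_j(\ell)\big(\varsigma(\lambda_k-\lambda_j)-\eps\lambda_k\big).
\end{gather*}

We will partition the counts into blocks. A block has parameters $0<w\le z$, and its counts lie in $(z-w,z]$. Its \emph{near set} is $G=\{j:|\lambda_j-z|\le2w\}$. Let $\theta_\ell$ and $v_\ell$ be the mean and variance of $\lambda_j$, $j\in G$, under weights proportional to $q_j(\ell)$. The pairs $(j,k)\in G^2$ contribute at most $(\Delta^G_\ell)_+$ to $\Delta_\ell$, where
\[
\Delta_\ell^G=\sum_{j\in G}q_j(\ell)t_j(\ell)a_j,\qquad a_j=\varsigma(\theta_\ell-\lambda_j)-\eps\theta_\ell.
\]
If $G$ is empty, we set $\Delta_\ell^G=0$.

\emph{Step 1: pairs outside $G^2$.} For $j\notin G$ we have $|\lambda_j-\ell|\ge|\lambda_j-z|/2>w$. In a pair outside $G^2$, the member farther from $z$ is not in $G$, and $|\lambda_j-\lambda_k|$ is at most twice its distance from $z$. So these pairs contribute at most $8\sum_{j\notin G}q_j(\ell)|\lambda_j-\ell|$.

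Fix $j\notin G$ and let $H=|\sqrt\ell-\sqrt{\lambda_j}|$. Then $w<|\lambda_j-\ell|\le H(2\sqrt\ell+H)$. Since $\ell,w\le z$, this forces $H\ge w/(3\sqrt z)$. Consequently
\[
|\lambda_j-\ell|\le C\sqrt\ell\,e^{H^2/8}\le C\gamma_\ell\,\ell e^{H^2/4},\qquad\gamma_\ell:=\ell^{-1/2}e^{-w^2/(72z)}.
\]
Lemma~\ref{lem:facts}(b) gives $\sum_{j,\ell}q_j(\ell)\ell e^{H^2/4}\le5n$. Hence, over any set of counts,
\begin{equation}\label{eq:far}
\sum_\ell\Delta_\ell\le\sum_\ell(\Delta^G_\ell)_++Cn\max_\ell\gamma_\ell.
\end{equation}

\emph{Step 2: pairs in $G^2$.} We claim that a block with $z\le n^{3/4}$ and $\sqrt z\le w\le n^{3/8}$ satisfies
\begin{equation}\label{eq:near}
\sum_{\ell\in(z-w,z]}(\Delta_\ell^G)_+\le\frac{65w^2}{\eps z}.
\end{equation}
Fix $\ell$ in the block. Let $\eta=n^{-2/5}$, and let $Z_1,\dots,Z_N$ be independent Poisson variables with means $(1+\eta)\lambda_j$.

Define $\tilde\psi$ on a multiset of counts as follows. If the counts total less than $n-\ell$, its value is $0$. Otherwise keep a uniformly random set of $n-\ell$ of the counted items, and take the expectation of $\psi_\ell$ on the new counts. This definition does not refer to an index $j$. When it is applied to $\{Z_k\}_{k\ne j}$, the new counts have the law of $\{c_k\}_{k\ne j}$ given $c_j=\ell$. Thus
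\[
\tilde t_j:=\E\tilde\psi(\{Z_k\}_{k\ne j})=t_j(\ell)\Pr\Big[\sum_{k\ne j}Z_k\ge n-\ell\Big].
\]
For $j\in G$, the mean of this sum exceeds $n-\ell$ by $\eta(n-\lambda_j)-(\lambda_j-\ell)\ge n^{3/5}/2$. So $|\tilde t_j-t_j(\ell)|\le e^{-\Omega(n^{1/5})}$. We have $|a_j|\le2n$ and $\sum_{\ell\ge1}\mu_\ell\le n$. Therefore replacing every $t_j(\ell)$ by $\tilde t_j$ changes the left side of \eqref{eq:near} by at most $1\le w^2/(\eps z)$.

Next we find a common component. For $j\in G$, Lemma~\ref{lem:facts}(c) gives $q_j(\ell)\le2\varphi_{\lambda_j}(\ell)$. Also, for large $n$,
\[
\frac{\Pr[Z_j=\ell]}{\varphi_{\lambda_j}(\ell)}=e^{\ell\ln(1+\eta)-\eta\lambda_j}\ge e^{-3\eta w-\eta^2z/2}\ge\frac12.
\]
If $i$ is an integer with $1\le i<z/(8w)$, then $i\le w$ and
\[
\frac{\Pr[Z_j=\ell+i]}{\Pr[Z_j=\ell]}\ge\Big(\frac{z-2w}{z+w}\Big)^i\ge1-\frac{3wi}z\ge\frac12.
\]
Let $b=\lceil z/(8w)\rceil$, and let $\nu$ be uniform on $\{\ell,\dots,\ell+b-1\}$. We have shown that Lemma~\ref{lem:hide} applies with $\omega_j=b\,q_j(\ell)/8$ for $j\in G$ and $\omega_j=0$ otherwise. The $a_j$ have mean $-\eps\theta_\ell$ and variance $v_\ell$, so
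\[
\sum_{j\in G}q_j(\ell)\tilde t_ja_j\le\frac{2}{\eps b}\cdot\frac{v_\ell}{\theta_\ell}.
\]
As a function of $j$, the probability $q_j(\ell+1)$ is proportional to $q_j(\ell)\lambda_j/(1-\pi_j)$. The factor $1/(1-\pi_j)$ increases with $\lambda_j$, so including it can only raise the mean. Hence, for the same set $G$,
\begin{equation}\label{eq:tel}
\theta_{\ell+1}\ge\frac{\sum_{j\in G}q_j(\ell)\lambda_j^2}{\sum_{j\in G}q_j(\ell)\lambda_j}=\theta_\ell+\frac{v_\ell}{\theta_\ell}.
\end{equation}
All these means lie in $[z-2w,z+2w]$. So the ratios $v_\ell/\theta_\ell$ sum to at most $4w$ over the block. Since $8w/(\eps b)\le64w^2/(\eps z)$, this proves \eqref{eq:near}.

\emph{Step 3: choosing the blocks.} If $u$ selects only singletons, we need only $\ell=1$. Take $z=w=72\ln n$. Then $\gamma_1=1/n$, and \eqref{eq:far} and \eqref{eq:near} give $\Delta_1\le C\ln n/\eps$.

For a general rule and $\eps\ge n^{-1/3}$, set
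\[
L=\ln(2+n\eps^3)\ge1,\quad K=5000L,\quad m=\lceil1/\eps\rceil,\quad z_i=K\sqrt m\,i^{3/2},\quad w_i=z_i-z_{i-1}.
\]
The first $m$ blocks are the intervals $(z_{i-1},z_i]$. Since $z_i/i\le w_i\le\frac32z_i/i$,
\[
K\sqrt{m/i}\le w_i^2/z_i\le\tfrac94K\sqrt{m/i}.
\]
We have $L=O(\eps n^{1/3})$, so $w_i=O(n^{1/3})$ and $z_i=O(n^{2/3})$. Thus \eqref{eq:near} applies, and its sum over these blocks is $O(Km/\eps)=O(L/\eps^2)$. A count in block $i$ is at least $i^2/4$. Writing $y=\sqrt{m/i}\ge1$, we get
\[
\gamma_\ell\le\frac2m\,y^2e^{-2Ly}\le\frac{2e^{-L}}m.
\]

Each remaining count $\ell>Km^2$ forms its own block, with $z=\ell$ and $w=\eps\ell/8$. For $j\in G$ we then have $|\theta_\ell-\lambda_j|\le\eps\ell/2\le\eps\theta_\ell$, so $\Delta_\ell^G\le0$. Moreover, $w^2/(72z)=\eps^2\ell/4608\ge L$, so $\gamma_\ell\le e^{-L}/m$.

Finally, $ne^{-L}/m\le1/\eps^2$. Hence \eqref{eq:far} gives $\sum_\ell\Delta_\ell\le CL/\eps^2$, as required. The claim about algorithms follows from Lemma~\ref{lem:reduce}.
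\end{proof}

The additive term is optimal for every $\eps\le\frac12$. We prove this in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:permlow}
There are absolute constants $c_0>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\eps\in[0,\frac12]$ there is a list $\pi$ such that, for every $\F$, some algorithm in the permutation model has
\[
\exc(\A)\le(1-\eps)\nom(\A)-c_0\,r(n,\eps).
\]
\end{thm}

We can now dispense with the prior on frequencies. For a fixed $D$, let $\exc_D(\A)$ be the error of $\A$ on $D$ minus that of the best algorithm for $D$. Let $\nom_D(\A)$ be the sum in \eqref{eq:orig} with $V\sim D^n$ and with the coefficients of the permutation model.

\begin{cor}\label{cor:worst}
For every $\pi$, $\F$, $\A$ and $\eps\in[0,1]$, some permutation $D$ of $\pi$ satisfies
\[
\exc_D(\A)\ge(1-\eps)\nom_D(\A)-C\,r(n,\eps).
\]
If $\F$ is invariant and $\A$ is equivariant under renaming the points, then every permutation satisfies it.
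\end{cor}
\begin{proof}
The posterior of $f$ given $S$ does not depend on $D$, so one algorithm is optimal for all $D$. Hence $\exc_D$ and $\nom_D$ average to $\exc$ and $\nom$, and Theorem~\ref{thm:perm} applies. Under the symmetry assumption, neither quantity depends on the permutation.
\end{proof}

Any prior on $D$ that is invariant under renaming becomes a permutation model once we condition on the multiset of frequencies. So Theorem~\ref{thm:perm} holds for all such priors, with the coefficients $\tau_\ell(D)$ of the realized list placed inside the expectation.

\subsection{Noisy labels}
Suppose that the labels in $S$ are generated from $(V,f)$ by any random mechanism that makes no other use of $D$. Error is still measured against $f$. For an observed $x$, let $\hat y_x$ be its most common label in $S$, with ties broken in a fixed way. Define
\[
\conf(S,x)=\Big(\Pr[f(x)=\hat y_x\mid S]-\max_{y\ne\hat y_x}\Pr[f(x)=y\mid S]\Big)_+.
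\]
The following replaces \cite[Thm.~2.4]{Fel}, which concerns singletons only.

\begin{cor}
The lower bounds on $\exc(\A)$ in Theorems~\ref{thm:norm} and~\ref{thm:perm} hold under label noise, with $\nom(\A)$ replaced by $\E\sum_{x:c_x\ge1}\tau_{c_x}\conf(S,x)\one\{h(x)\ne\hat y_x\}$.
\end{cor}
\begin{proof}
Given $V$, the triple $(f,S,h)$ is independent of $D$. So predicting the most likely label is still optimal. A prediction other than $\hat y_x$ exceeds the optimal conditional error at $x$ by at least $\conf(S,x)$. Hence $\exc(\A)\ge\cost(u)$ for the rule $u(V,x)=\E[\conf(S,x)\one\{h(x)\ne\hat y_x\}\mid V]$. Its nominal cost is the stated sum.
\end{proof}

\subsection{Bounds for long tails}\label{sec:tails}
Let $\Phi_1$ be the number of singletons, and let
\[
\mass=\tau_1\E\Phi_1=\E\sum_xnD(x)^2(1-D(x))^{n-1}
\]
be their expected mass. If $u$ selects only singletons, then both of its costs are at most $\mass$. Our two theorems give
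\begin{equation}\label{eq:delta}
|\nom(u)-\cost(u)|\le\delta\,\mass,\qquad
\delta=\begin{cases}C\|\pi\|_2\ln^2(8/\mass)&\text{(normalized model),}\\[2pt]
C\sqrt{\ln n/(n\,\mass)}&\text{(permutation model).}\end{cases}
\end{equation}
The first line uses that $B\ln^2(16/B)$ increases on $(0,2]$. For the second, take $\eps=\sqrt{\ln n/(n\,\mass)}$ if this is at most one. Otherwise the bound is trivial.

\begin{cor}\label{cor:power}
Fix $s\ge0$. Let $\pi_j\propto j^{-s}$ and $n\le N=O(n)$, with $n\to\infty$. In both models, \eqref{eq:delta} holds with $\delta=o(1)$. Hence, uniformly in $\F$ and $\A$,
\[
\exc(\A)\ge\tau_1\E[\errn_S(\A,1)]-o(\mass).
\]
Moreover, $\mass$ is $\Omega(1)$ for $s<1$, is $\Omega(1/\ln n)$ for $s=1$, and is $\Omega(n^{1/s-1})$ for $s>1$.
\end{cor}
\begin{proof}
In the three cases, the number of entries with $n\pi_j=\Theta(1)$ is $\Omega(n)$, $\Omega(n/\ln n)$ and $\Omega(n^{1/s})$. In the permutation model each of them contributes $\Omega(1/n)$ to $\mass$, and \eqref{eq:delta} applies.

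In the normalized model with $s\le1$, we have $\|\pi\|_2=O(1/\ln n)$. So $T-p_x\in[\frac12,\frac32]$ with probability tending to one, and the same entries contribute $\Omega(1/n)$ each. Then $\delta=O((\ln\ln n)^2/\ln n)$. For $s>1$ the total weight $T$ does not concentrate. We treat this case in Appendix~\ref{app:power}, using Theorem~\ref{thm:perm}.

The bound on $\exc(\A)$ follows by restricting $u_\A$ to singletons.
\end{proof}

In the permutation model, $\delta\to0$ whenever $\mass=\omega(\ln n/n)$. This threshold cannot be lowered.

\begin{prop}
For every $a>0$ there are lists with $\mass\sim a\ln n/(2n)$ in the permutation model, and algorithms with $\E[\errn_S(\A,1)]\sim e^{-a}\,\E\Phi_1$ and $\exc(\A)=O(n^{-2})$.
\end{prop}
\begin{proof}
Take $K=\lfloor\sqrt n\rfloor$ heavy entries equal to $\lambda/n$, where $\lambda>1$ solves $K\lambda e^{-\lambda}=a$. Split the remaining mass equally among $n^4$ light entries. Then $\lambda\sim\frac12\ln n$ and $\mass\sim a\lambda/n$, and $\Phi_1/n\to1$ in probability.

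Select all singletons if at least $K$ points are repeated, and nothing otherwise. With probability at least $1-n^{-2}$ no light point is repeated. In that case only light points can be selected, so the cost is $O(n^{-2})$. The heavy counts are within total variation distance $K\lambda/n=o(1)$ of independent Poisson variables \cite{BHJ}. So all heavy points are repeated with probability $(1-(1+\lambda)e^{-\lambda})^K+o(1)\to e^{-a}$. Now apply Lemma~\ref{lem:reduce}.
\end{proof}

\section{Mixtures of Subpopulations}
Let $M_1,\dots,M_N$ be fixed distributions with disjoint supports. An example is now generated by drawing $j\sim D$, drawing $x\sim M_j$ and attaching the label $f(j)$. The sequence $V$ and the counts refer to the indices $j$. Let $\errn_S(\A,\ell)$ be $1/\ell$ times the expected number of misclassified examples whose component occurs $\ell$ times.

Let $\kappa_1,\dots,\kappa_n\in[0,1]$. We call $\A$ \emph{$\kappa$-coupled} if, for every $S$ and every example $(x,y)$ in $S$ whose component $j$ occurs $\ell$ times,
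\[
\Pr_{h\sim\A(S),\,x'\sim M_j}[h(x')\ne y]\ge\kappa_\ell\Pr_{h\sim\A(S)}[h(x)\ne y].
\]
For deterministic algorithms this follows from subpopulation coupling \cite[Def.~3.1]{Fel}, with the same parameters.

\begin{cor}
For a $\kappa$-coupled algorithm, the lower bounds on $\exc(\A)$ in Theorems~\ref{thm:norm} and~\ref{thm:perm} hold with $\nom(\A)$ replaced by $\sum_\ell\kappa_\ell\tau_\ell\E[\errn_S(\A,\ell)]$.
\end{cor}
\begin{proof}
For observed $j$, let $u(V,j)$ be $\kappa_{c_j}$ times the expected fraction of misclassified examples from component $j$, given $V$. Then $\nom(u)$ is the stated sum. Given $V$, the triple $(f,S,h)$ is independent of $D$. So correcting $h$ on the supports of all observed components lowers the error by at least $\cost(u)$.
\end{proof}

\section{From Fitting to Memorization}
We return to noiseless labels on $X$. The memorization score of \cite{Fel} is
\[
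\mem(\A,S,i)=\Pr_{h\sim\A(S)}[h(x_i)=y_i]-\Pr_{h\sim\A(S^{\setminus i})}[h(x_i)=y_i],
\]
where $S^{\setminus i}$ omits the example $(x_i,y_i)$. Let $\overline{\mem}(\A)$ be the expected sum of the scores of the singletons, divided by $\E\Phi_1$. A limit on this average still lets the algorithm decide from the data which labels to memorize. The next result shows that this freedom is worth little.

\begin{cor}
Let the labels $f(x)$ be independent and uniform on $Y$, and let $\delta$ be as in \eqref{eq:delta} or Corollary~\ref{cor:power}. Then every algorithm satisfies
\[
\exc(\A)\ge\Big(1-\frac1{|Y|}-\overline{\mem}(\A)-\delta\Big)\mass.
\]
For each value of $\overline{\mem}$ in $[0,1-1/|Y|]$, some algorithm attains the right side with $\delta=0$.
\end{cor}
\begin{proof}
Given $V$, the label of a singleton $x_i$ is uniform and independent of $S^{\setminus i}$. So the second term of its score has mean $1/|Y|$, and
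\[
\E[\errn_S(\A,1)]=\big(1-1/|Y|-\overline{\mem}(\A)\big)\E\Phi_1.
\]
Apply \eqref{eq:delta} to the restriction of $u_\A$ to singletons. For the last claim, start from the optimal predictor. With a fixed probability, replace its value at each singleton by a uniform label.
\end{proof}

\section{Discussion}
A learner can use the counts of other points to lower the cost of not fitting, and we have found the largest possible additive saving up to constant factors. For singletons under power laws the saving is of lower order. The long-tail explanation of memorization therefore holds there with its original coefficient.

Our bounds are in expectation over the dataset. They do not restore the version of \eqref{eq:orig} for each individual dataset, which is also disproved in \cite{AT}. We have not optimized the constants, so the bounds do not certify the numerical examples in \cite{Fel}. We do not know the best logarithmic factor in the relative form of \eqref{eq:main1}.

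\appendix
\section{Proof of Theorem~\ref{thm:permlow}}\label{app:lower}
We build pairs of frequency levels whose counts rarely overlap. The learner knows how many points each level has. It can therefore recognize a point of the lower level whose count is unusually large.

\paragraph{Parameters.}
If $\eps<C_0n^{-1/3}$, we raise $\eps$ to $C_0n^{-1/3}$. This lowers $1-\eps$ and changes $r(n,\eps)$ by a constant factor. So we may assume that $n\eps^3\ge C_0^3$ for a large constant $C_0$. Put
\[
b=\lfloor1/\eps\rfloor\ge2,\qquad L=\Big\lfloor\tfrac1{300}\ln(n/b^3)\Big\rfloor.
\]
Then $Lb\le n^{1/3}$ and $r(n,\eps)=O(Lb^2/n)$. By Lemma~\ref{lem:reduce}, it suffices to find a list and a rule whose \emph{gain}
\[
n\big((1-1/b)\nom(u)-\cost(u)\big)
\]
is $\Omega(Lb^2)$. We will fix a small constant $\alpha>0$ and then take $C_0$, and hence $L$ and $n$, large in terms of $\alpha$. The constants in $O(\cdot)$ do not depend on $\alpha$.

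\paragraph{The list.}
We describe entries by their means $\lambda_j=n\pi_j$. For each integer $0\le i<b/240$, set
\[
z_i=Lb^2+240iLb,\qquad\lambda_i^-=z_i-Lb,\qquad\lambda_i^+=z_i+17Lb.
\]
Then $z_i\in[Lb^2,2Lb^2]$ and $\lambda_i^\pm\in[Lb^2/2,11Lb^2]$. By \eqref{eq:stir},
\[
e^{-290L}/b\le\varphi_{\lambda_i^\pm}(z_i)\le1/(b\sqrt L).
\]
For each sign, group $i$ has $K_i^\pm=\lceil\alpha/(b\,\varphi_{\lambda_i^\pm}(z_i))\rceil$ entries with mean $\lambda_i^\pm$. For large $L$,
\begin{equation}\label{eq:balance}
K_i^\pm\le e^{290L},\qquad\alpha/b\le K_i^\pm\varphi_{\lambda_i^\pm}(z_i)\le1.1\alpha/b.
\end{equation}
These means sum to at most $22Lb^3e^{290L}\le n/2$. One extra entry receives the remaining mass.

\paragraph{The rule.}
Let $J_i=\{z_i,\dots,z_i+b-1\}$. These windows are disjoint. Relative to $i$, call an entry \emph{low} if its mean is below $z_i$, and \emph{high} otherwise. The rule selects the points with count in $J_i$ exactly when the number of points of $X$ with count below $z_i+b$ is at most the number of low entries. This rule is symmetric, so we may take $D=\pi$.

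Fix $i$. We show that the window $J_i$ contributes $\Omega(Lb)$ to the gain. There are at least $b/240$ windows, so this proves the theorem. Say that a low point \emph{strays} if its count is at least $z_i$, and that a high point strays if its count is below $z_i+b$.

\paragraph{Counts near the window.}
We first make the estimates for independent Poisson counts. The ratio $\varphi_\lambda(\ell+1)/\varphi_\lambda(\ell)=\lambda/(\ell+1)$ satisfies the following bounds.
\begin{itemize}
\item For $\lambda=\lambda_i^-$, it is at most $1-1/(2b)$ when $\ell\ge z_i$, and at least $1/(1+4/b)$ when $\ell\in J_i$.
\item For $\lambda=\lambda_i^+$, it is at least $1+8/b$ when $\ell<z_i$, and at most $1+17/b$ when $\ell\in J_i$.
\end{itemize}
By \eqref{eq:balance}, the expected number of straying points in group $i$ is $O(\alpha)$. Also $K_i^-\varphi_{\lambda_i^-}(\ell)\ge e^{-4}\alpha/b$ for $\ell\in J_i$.

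Now let $\lambda$ be a mean in group $i\pm d$, where $d\ge1$. For $\ell\in J_i$ we have $|\lambda-\ell|\ge120dLb$, so $(\sqrt\lambda-\sqrt\ell)^2\ge300dL$. By Lemma~\ref{lem:facts}(a), these two groups have $O(e^{-dL})$ straying points in expectation. By \eqref{eq:stir}, they have $O(e^{-dL}/b)$ points with any given count $\ell\in J_i$ in expectation. Their means are within $O(dLb)$ of $\lambda_i^-$.

By Lemma~\ref{lem:facts}(c), these upper bounds hold for the true counts up to a factor of two. So do their products, for pairs of distinct points. The extra point strays with probability $e^{-\Omega(n)}$. Let $\Pi$ be the number of pairs consisting of a straying low point and a straying high point. Then
\begin{equation}\label{eq:pairs}
\E\Pi=O(\alpha^2+e^{-L}).
\end{equation}

For $\ell\in J_i$, let $\mu^\pm_\ell$ be the true expected number of points with mean $\lambda_i^\pm$ and count $\ell$. Here $\ell=O(n^{2/3})$ and $|\lambda_i^\pm-\ell|=O(n^{1/3})$. So by \eqref{eq:stir}, the ratio \eqref{eq:ratio} of binomial to Poisson probabilities tends to one uniformly. Using \eqref{eq:balance} and the fact that $\mu_\ell^+/\mu_\ell^-$ increases with $\ell$, we get
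\begin{equation}\label{eq:window}
\mu^-_\ell\ge e^{-5}\alpha/b,\qquad\mu_\ell^+\ge\mu_\ell^-/2\qquad(\ell\in J_i).
\end{equation}

\paragraph{The coefficients in the window.}
Let $\ell\in J_i$. Dropping the positive terms of the higher groups and of the extra point gives
\[
\sum_j\Pr[c_j=\ell]\,(\lambda_j-\lambda_i^--5Lb)\ge13Lb\,\mu_\ell^+-5Lb\,\mu_\ell^--O(Le^{-L}).
\]
By \eqref{eq:window}, this is nonnegative for large $L$. So $n\tau_\ell\ge\lambda_i^-+5Lb$. Since $b\ge2$ and $\lambda_i^-\le2Lb^2$,
\[
(1-1/b)\,n\tau_\ell\ge\lambda_i^-+Lb/2.
\]
Thus a selected low point adds at least $Lb/2$ to the gain. A selected high point $j$ subtracts at most $\lambda_j-\lambda_i^-$.

\paragraph{The gain.}
A low point with count in $J_i$ is selected unless some high point strays. By \eqref{eq:window}, the expected number of selected low points is therefore at least $e^{-5}\alpha-\E\Pi$.

A high point is selected only if it strays and some low point also strays. So the high points of group $i$ subtract at most $18Lb\,\E\Pi$ in expectation. The other high points subtract at most
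\[
\sum_{d\ge1}O(dLb\,e^{-dL})+ne^{-\Omega(n)}=O(Lb\,e^{-L}).
\]
By \eqref{eq:pairs}, the window contributes at least
\[
Lb\Big(\tfrac12e^{-5}\alpha-O(\alpha^2)-O(e^{-L})\Big).
\]
This is $\Omega(Lb)$ once $\alpha$ is small and $L$ is large. \qed

\section{Proof of Corollary~\ref{cor:power} for $s>1$ in the Normalized Model}\label{app:power}
Let $\alpha=1/s$ and $\kappa=(n\pi_1)^\alpha=\Theta(n^\alpha)$. Constants in this appendix may depend on $s$. For $k=1,2$, put
\[
A_k=\sum_xg_k(nD(x)),\qquad g_k(v)=v^k(1-v/n)_+^{n-1}.
\]
Then $A_1=\E[\Phi_1\mid D]$, $n\tau_1(D)=A_2/A_1$, $n\tau_1=\E A_2/\E A_1$ and $\mass=\E A_2/n$. We will prove the following version of Karlin's occupancy asymptotics \cite{Kar}:
\begin{equation}\label{eq:karlin}
\E\big|A_k/\kappa-\alpha\Gamma(k-\alpha)T^{-\alpha}\big|\to0.
\end{equation}

We first deduce the corollary. Jensen's inequality gives $\E T^{-\alpha}\ge1$, so $\mass=\Omega(\kappa/n)$. Since $\Gamma(2-\alpha)=(1-\alpha)\Gamma(1-\alpha)$,
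\[
\E\big[A_1|\tau_1(D)-\tau_1|\big]=\frac1n\E|A_2-n\tau_1A_1|\le\frac2n\E|A_2-(1-\alpha)A_1|=o(\mass).
\]
Let $u$ select only singletons. Condition on the multiset of frequencies, apply the singleton case of Theorem~\ref{thm:perm}, and average. Replacing $\tau_1(D)$ by $\tau_1$ by means of the last display, we obtain
\[
|\nom(u)-\cost(u)|\le\eps\,\mass+\frac{C\ln n}{\eps n}+o(\mass).
\]
With $\eps=1/\ln n$, the right side is $o(\mass)$.

It remains to prove \eqref{eq:karlin}. Let $G(y)=|\{x:np_x\ge y\}|$, so that $A_k=\int_0^\infty g_k'(v)G(Tv)\,dv$. For $n\ge4$ we have $|g_k'(v)|\le Ce^{-v/4}$. Integration by parts gives $\int_0^\infty g_k'(v)v^{-\alpha}dv\to\alpha\Gamma(k-\alpha)$. By dominated convergence, it suffices to show that
\[
e_n(v)=\E\big|G(Tv)/\kappa-(Tv)^{-\alpha}\big|
\]
is at most $Cv^{-\alpha}$ and tends to zero for each $v>0$.

The variable $G(y)$ is binomial with mean $\min\{N,\lfloor\kappa y^{-\alpha}\rfloor\}$. Since $\kappa\to\infty$ and $\kappa=o(N)$, we have $G(y)/\kappa\to y^{-\alpha}$ in $L^1$. By monotonicity, $\E\sup_y|G(y)/\kappa-y^{-\alpha}|\to0$ when $y$ ranges over a compact subset of $(0,\infty)$. So for fixed $a\in(0,1]$, the event $a\le T<1/a$ contributes $o(1)$ to $e_n(v)$.

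Let $R=T-p_x$. Then $R\ge\pi_N$, and $\Pr[R<\pi_j]\le(1-j/N)^{N-1}\le e^{-j/2}$ for all $j$. Hence $\E[1/R]\le C$. As $R\le T$ and $R$ is independent of $p_x$,
\begin{align*}
\E[G(Tv)\one\{T<a\}]&\le\kappa v^{-\alpha}\E[R^{-\alpha}\one\{R<a\}]\le C\kappa v^{-\alpha}a^{1-\alpha},\\
\E[G(Tv)\one\{T\ge1/a\}]&\le\E G(v/a)\le\kappa v^{-\alpha}a^\alpha.
\end{align*}
The same final bounds hold with $\kappa(Tv)^{-\alpha}$ in place of $G(Tv)$. Taking $a=1$ gives $e_n(v)\le Cv^{-\alpha}$. Letting $n\to\infty$ and then $a\to0$ gives $e_n(v)\to0$. \qed

\end{document}
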